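# Limits of Lazy Linear Couplings: The Sharp Exactness Threshold for Sampled Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy linear couplings avoid inner transport solves in Wasserstein flow matching: each target cloud is ordered once against a reference, and the source is a noisy copy of that reference. They are known to be exact within some positive radius. We determine the order of this radius for clouds of $N$ independent points with a bounded density on $[0,1]^d$, $d\ge2$. For every reference in the cube chosen independently of the sampled points, the Euclidean radius is $O(N^{-1-1/d})$ in probability, and a random reference attains this order. The same scale is the threshold for i.i.d. source noise with a density and a finite mean. At noise level $\sigma$ around such a reference, a precomputed list of orderings must have length exponential in $\min\{\sigma N^{1+1/d},N\}$ to contain an optimal one with constant probability. Fitting the reference to $B$ target clouds raises the radius to $N^{-1/d+o(1)}$ for fixed $B$, but with high probability not beyond $O(N^{-1/d}\log(NB)/B)$.

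## 1 Introduction

Flow matching learns a velocity field from a coupling between source and target samples (Lipman et al., 2023). Couplings of low transport cost tend to give straighter paths (Pooladian et al., 2023). For point clouds, the particles of two paired clouds must be coupled as well, and an optimal choice requires an assignment solve for every training pair (Klein et al., 2023; Haviv et al., 2025).

Piening, Duong and Steidl (2026) move these solves offline. Their *lazy linear* coupling orders each target cloud optimally against one reference cloud and draws the source by adding noise to that reference. They prove that the stored ordering remains optimal in some ball around the reference. Within this ball, the nested Wasserstein-on-Wasserstein (WoW) problem reduces to Euclidean transport. They do not quantify the radius, and their experiments show that exactness is lost well below the noise level used for training. Since very small noise can hamper learning, it is natural to ask whether a better reference, another ordering rule, or several stored orderings would enlarge the exact regime.

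In this work, we answer these questions for clouds of $N$ independent points from a bounded density on $[0,1]^d$, $d\ge2$. The critical scale is
$$\sigma_N:=N^{-1-1/d},$$
which is smaller than the typical particle spacing by a factor of $N$. The main difficulty is to cover every reference, including clustered and strongly anisotropic ones, for which the optimal matching has no evident local description.

The closest earlier results concern different models. Kunisky and Niles-Weed (2022) match a Gaussian cloud to its *own* noisy copy and find the exact recovery threshold $N^{-2/d}$ in fixed dimension. There, the unperturbed optimum is the identity. Friedlander (2026) finds the sharp stability radius for assignment problems with *independently* perturbed cost entries. In our setting, the optimum is unknown and the $N^2$ costs are strongly dependent. Appendix B gives further context.

Our **contributions**, all for the sampling model above, are as follows.

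- We show that every reference in the cube that is independent of the sampled points has exactness radius $O(\sigma_N)$, with an exponential tail (Theorem 3.1). A random reference attains this order (Theorem 3.2).
- We show that, for i.i.d. noise with a density around such a reference, exactness above $\sigma_N$ requires exponentially many stored orderings, whichever rule produces them (Theorem 3.4).
- We bound the radius of all references fitted to $B$ training clouds, and determine its exponent in $N$ for fixed $B$ (Theorem 3.6).

The proofs are collected in Appendix A.

## 2 Couplings between Point Clouds

### 2.1 Wasserstein Geometry of Orderings

A cloud $\mathbf x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ represents the measure $\hat\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the unnormalized Euclidean norm and inner product, both for points and for clouds. For a permutation $\pi$, set $\mathbf y_\pi=(y_{\pi(1)},\dots,y_{\pi(N)})$. Then
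$$\mathrm W_2^2(\hat\mu_{\mathbf x},\hat\mu_{\mathbf y})=\min_\pi \tfrac1N|\mathbf x-\mathbf y_\pi|^2,$$
see Peyré and Cuturi (2019, Prop. 2.1). The minimizers are the maximizers of $\langle\mathbf x,\mathbf y_\pi\rangle$. We call them *optimal orderings* and write $\pi(\mathbf x,\mathbf y)$ when there is only one. If one cloud has distinct points, uniqueness holds for almost every choice of the other, since ties lie on finitely many hyperplanes.

If the identity is optimal, comparison with a transposition gives
$$\langle x_i-x_k,\,y_i-y_k\rangle\ge0\qquad\text{for all }i,k.\tag{1}$$

### 2.2 Lazy Linear Couplings

Given a reference $\mathbf x$ and a target $\mathbf y$, the lazy linear coupling uses $\pi(\mathbf x,\mathbf y)$ for every source cloud $\mathbf x+\mathbf h$. It is *exact* if this ordering is optimal for $(\mathbf x+\mathbf h,\mathbf y)$. The *exactness radius* is
$$r(\mathbf x,\mathbf y):=\sup\{t\ge0:\text{ one ordering is optimal for all }(\mathbf x+\mathbf h,\mathbf y)\text{ with }|\mathbf h|\le t\}.$$
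This function is $1$-Lipschitz in $\mathbf x$.

Piening et al. (2026, Section 3.1) show that $r(\mathbf x,\mathbf y)>0$ for almost every $\mathbf y$ when $\mathbf x$ has distinct points. They use a normalized norm, so the largest admissible radius in their proposition is $r(\mathbf x,\mathbf y)/\sqrt N$. Their corollary on the WoW distance takes the minimum of these radii over the training set.

### 2.3 Sampled Targets

Fix $d\ge2$ and $b\ge1$. Let $\Omega=[0,1]^d$, and let $\mathcal P_b$ be the set of probability measures on $\Omega$ with density at most $b$. A *sampled cloud* is a random vector $\mathbf Y\sim\nu^{\otimes N}$ with $\nu\in\mathcal P_b$. Different clouds may have different laws $\nu$.

Unless stated otherwise, $c,C,N_0$ denote positive constants depending only on $d$ and $b$. The values of $c$ and $C$ may change between occurrences, and we assume $N\ge N_0$ throughout. By conditioning, the results also apply when each $\nu$ is drawn from a metameasure on $\mathcal P_b$, as for clouds sampled from image histograms.

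Scaling the reference scales the radius. We therefore take references in $\Omega^N$, which contains the barycenters of the data.

## 3 Exactness of Lazy Couplings

### 3.1 The Exactness Radius

Our first result limits every reference, even one designed with full knowledge of $\nu$.

**Theorem 3.1.** *Let $\mathbf Y$ be a sampled cloud. For every fixed $\mathbf x\in\Omega^N$ and $0<\lambda\le N$,*
$$\mathbb P\big(r(\mathbf x,\mathbf Y)>\lambda\sigma_N\big)\le e^{-c\lambda}.$$

In particular, if the reference is a barycenter of a few training clouds, the bound applies to every other independent cloud. The assumption $d\ge2$ is necessary: on the line, an equispaced reference has radius of order $1/N$.

A random reference attains the scale $\sigma_N$, even when all its particles move at once.

**Theorem 3.2.** *Let $\mathbf Y$ be a sampled cloud. Let $\mathbf U$ be independent of $\mathbf Y$ and have independent particles with laws in $\mathcal P_b$. Fix $s_1,\dots,s_N\ge0$. With probability at least*
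$$1-CN^{1/d}\sum_{i=1}^N s_i,$$
*the ordering $\pi(\mathbf U,\mathbf Y)$ is optimal for all $(\mathbf U+\mathbf h,\mathbf Y)$ with $|h_i|\le s_i$ for every $i$.*

Multiplying the bounds of Theorem 3.1 and taking a union bound in Theorem 3.2 gives the radius for a training set.

**Corollary 3.3.** *Let $\mathbf Y^1,\dots,\mathbf Y^B$ be independent sampled clouds, and let $\mathbf U$ be as in Theorem 3.2 and independent of them. For $0<\lambda\le NB$,*
$$1-e^{-c\lambda}\le\mathbb P\Big(\min_{\beta\le B}r(\mathbf U,\mathbf Y^\beta)\le\frac{\lambda\sigma_N}{B}\Big)\le C\lambda .$$
*The first inequality holds for every reference in $\Omega^N$ that is independent of the clouds.*

In the normalization of Piening et al. (2026), the best radius for an independent reference thus has order $N^{-3/2-1/d}/B$.

### 3.2 Noisy Sources and Stored Orderings

The radius describes the worst perturbation, whereas training uses random noise $\sigma\boldsymbol\xi$ with i.i.d. particles $\xi_i$. Conditioning on this noise and taking $s_i=\sigma|\xi_i|$ in Theorem 3.2 gives
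$$\mathbb P\big(\text{the lazy coupling with reference }\mathbf U\text{ is exact at }\mathbf U+\sigma\boldsymbol\xi\big)\ge1-C\,\mathbb E|\xi_1|\,\frac{\sigma}{\sigma_N}.\tag{2}$$
This tolerates $\sqrt N$ times more Gaussian noise than fits into the exactness ball. The next theorem shows that the scale in (2) cannot be improved by another fixed reference or another ordering rule.

**Theorem 3.4.** *Let $\mathbf X=\mathbf x+\sigma\boldsymbol\xi$, where $\mathbf x\in\Omega^N$ and $\sigma>0$ are fixed and the $\xi_i$ are i.i.d. with a Lebesgue density on $\mathbb R^d$. Let $\mathbf Y$ be a sampled cloud, and let $\mathcal L$ be a random list of at most $L$ permutations such that $(\mathbf Y,\mathcal L)$ is independent of $\boldsymbol\xi$. Then*
$$\mathbb P\big(\pi(\mathbf X,\mathbf Y)\in\mathcal L\big)\le2Le^{-c\lambda},\qquad\lambda:=\min\{\sigma/\sigma_N,\,N\},$$
*where $c>0$ depends only on $d$, $b$ and the law of $\xi_1$.*

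The list may depend on $\mathbf x$, $\sigma$, $\nu$ and $\mathbf Y$ in any way. The theorem covers Gaussian noise with randomly rescaled coordinates and, for $\mathbf x=0$, pure noise sources. At a constant noise level, exactness with probability $1/2$ requires at least $e^{cN}/4$ stored orderings per cloud.

Outer matching within a moderate batch does not restore exactness.

**Corollary 3.5.** *Take $B$ source clouds as in Theorem 3.4 and $B$ sampled targets. Store each target in one ordering, with the targets and their orderings independent of the sources. With probability at least $1-2B^2e^{-c\lambda}$, the optimal transport cost between the two batches for the ordered cost $\frac1N|\mathbf x'-\mathbf y'|^2$ strictly exceeds that for $\mathrm W_2^2(\hat\mu_{\mathbf x'},\hat\mu_{\mathbf y'})$, which is the squared WoW distance.*

Indeed, by a union bound, the ordered cost is strictly larger for all $B^2$ pairs with the stated probability.

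### 3.3 References Fitted to the Training Set

The remaining option is to choose the reference after seeing all training points. For independent sampled clouds $\mathbf Y^1,\dots,\mathbf Y^B$, define
$$r^*:=\sup_{\mathbf x\in\Omega^N}\ \min_{\beta\le B}r(\mathbf x,\mathbf Y^\beta).$$

**Theorem 3.6.** *Let $B\ge1$.*

1. *With probability at least $1-e^{-N}$, we have $r^*\le CN^{-1/d}\log(NB)/B$.*
2. *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $d,b,\varepsilon$, such that $r^*\ge c_\varepsilon N^{-1/d-\varepsilon}B^{-2-\varepsilon}$ with probability at least $1-C_\varepsilon/(NB)$.*

For fixed $B$, fitting therefore gains a factor $N^{1+o(1)}$ in probability. The reference in part 2 is a small perturbation of the barycenter of all $B$ clouds. By Theorem 3.1, its advantage does not extend to a fresh cloud.

## 4 Fragile Pairs

All our impossibility results rest on pairs for which (1) is nearly tight. Fix a reference $\mathbf x$, an index set $I\subset[N]:=\{1,\dots,N\}$ and $s>0$. A pair $\{i,k\}\subset I$ is *fragile* in an ordered cloud $\mathbf y$ if
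$$\langle x_i-x_k,\,y_i-y_k\rangle\le s\,|y_i-y_k|.\tag{3}$$
Let $M(\mathbf y)$ be the largest number of pairwise disjoint fragile pairs.

**Proposition 4.1.** *There is $\varepsilon_0=\varepsilon_0(d,b)>0$ with the following property. Let $\mathbf x\in(\mathbb R^d)^N$ have distinct points, let $\#I\ge(1-\varepsilon_0)N$, and assume $|x_i|\le1$ for $i\in I$. Let $s=\lambda\sigma_N$ with $0<\lambda\le N$. If $\mathbf y$ is a sampled cloud in its optimal ordering for $\mathbf x$, then*
$$\mathbb E\,2^{-M(\mathbf y)}\le e^{-c\lambda}.$$

The proof modifies two target points at a time. A dual potential ranks the reference points at each location of the cube. If $y_i$ and $y_k$ move into the region where $x_i$ and $x_k$ rank first and second, the rest of the matching stays optimal. We show that, with high probability, order $N$ of these regions have mass of order $1/N$, and that two random points in such a region form a fragile pair with probability at least $csN^{1/d}$. A packing bound limits the number of ways to undo the move. Counting moves in both directions then gives the exponential estimate.

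## 5 Conclusion

For clouds sampled from bounded densities in dimension $d\ge2$, and references in the cube independent of the sampled points, $N^{-1-1/d}$ is the sharp scale for exactness of lazy couplings. One held-out cloud already attains it as a reference. More elaborate independent references and ordering rules cannot improve its order.

These results concern exact optimality. They do not imply that lazy couplings have large excess cost or train poorly, and our constants are not tuned for practical values of $N$. Clouds sampled from surfaces are not covered. We also leave open the optimal list length in Theorem 3.4 and the joint dependence of $r^*$ on $N$ and $B$.

## A Background and Proofs

We write $\operatorname{vol}$ for Lebesgue measure, $\mathbb B(z,t)$ for a closed ball, and $\omega_d=\operatorname{vol}\mathbb B(0,1)$. For a compact convex set, $\operatorname{Per}$ denotes surface area, taken to be zero if the interior is empty. We use three standard facts.

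- **(F1)** Surface area is monotone under inclusion of convex bodies. The points of a convex body $\Sigma$ within distance $t$ of its boundary have volume at most $t\operatorname{Per}\Sigma$. Every convex body lies in a parallelepiped whose volume is larger by at most a factor depending on $d$ (Schneider, 2014).
- **(F2)** If $g_1,\dots,g_n$ are nonnegative nondecreasing functions of disjoint groups of coordinates of a multinomial vector, then $\mathbb E\prod_j g_j\le\prod_j\mathbb Eg_j$ (Joag-Dev and Proschan, 1983).
- **(F3)** Suppose that finitely many events are determined by independent variables, each has probability at most $p$, and each shares variables with at most $n$ events, itself included. If $epn\le1$, then with positive probability none occurs (Lovász local lemma; Alon and Spencer, 2016).

### A.1 Cells of a Dual Potential

In Sections A.1 and A.2, fix $\mathbf x,I,\lambda,s$ as in Proposition 4.1. Let $K\subset\Omega^N$ be the set of clouds for which the identity is optimal. The optimally ordered sampled cloud has law
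$$\mathbb Q=N!\,\nu^{\otimes N}|_K.$$

By linear programming duality, each $\mathbf y\in K$ admits $a\in\mathbb R^N$ such that the functions $\ell_i(z)=\langle x_i,z\rangle-a_i$ satisfy
$$\ell_i(y_i)\ge\ell_l(y_i)\qquad\text{for all }i,l.\tag{4}$$
We take the solution $a$ of least norm, which is a Borel function of $\mathbf y$. For $i\ne k$, define the first- and second-order cells
$$P_i=\{z\in\Omega:\ell_i(z)\ge\ell_l(z)\ \forall l\},\qquad O_{ik}=\{z\in\Omega:\ell_i(z)\ge\ell_k(z)\ge\ell_l(z)\ \forall l\ne i,k\}.$$
Since the slopes are distinct, each family partitions $\Omega$ up to null sets.

Put $D=10^5$. Call $\mathbf y\in K$ *regular* if every union of at most $N/D$ cells $P_i$ has $\nu$-mass at most $1/8$.

**Lemma A.1.** *We have $q:=\mathbb Q(\mathbf y\text{ is not regular})\le e^{-\lfloor N/D\rfloor}$.*

*Proof.* Let $n=\lfloor N/D\rfloor\ge1$. Fix $S\subset[N]$ of size $n$, and set $P_S=\bigcup_{i\in S}P_i$. Draw $2n$ further independent points from $\nu$. They all fall in $P_S$ with probability $\mathbb E\,\nu(P_S)^{2n}$.

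On this event, assign each $y_i$ to $i$, and each new point to an index in $S$ whose cell contains it. Index $i$ receives $1+u_i$ points, where $u$ is a nonnegative integer vector supported on $S$ with sum $2n$. Every point goes to an index maximizing $\ell_i$ at that point. Hence this assignment maximizes the total inner product among all assignments with the capacities $1+u_i$.

There are at most $\binom{3n-1}{2n}\le8^n$ vectors $u$. For fixed $u$, the optimal assignment is almost surely unique, because the $x_i$ are distinct. By exchangeability, the $3n$ points that it sends to $S$ form a uniform subset of the $N+2n$ points. This subset contains all new points with probability at most $(3n/N)^{2n}$. Thus
$$\mathbb E\,\nu(P_S)^{2n}\le8^n(3n/N)^{2n}.$$
Markov's inequality and a union bound over $S$ give
$$q\le(eN/n)^n\,8^{2n}\,8^n(3n/N)^{2n}=(4608\,e\,n/N)^n\le e^{-n}.\qquad\square$$

The next lemma is deterministic. It shows that very small second-order cells cover little volume, however many there are.

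**Lemma A.2.** *There is $C_d$, depending only on $d$, such that for all $S\subset[N]$ and $\delta>0$,*
$$\sum_{k\in S}\ \sum_{i:\ \operatorname{vol}O_{ik}\le\delta}\operatorname{vol}O_{ik}\le C_d\,(\delta\,\#S)^{1/(d+1)}.$$

*Proof.* Let $W_k$ be the union of the cells $O_{ik}$ of volume at most $\delta$, and let $V_k$ be its convex hull. Constants in this proof depend only on $d$.

**The hulls have bounded overlap:** By Carathéodory's theorem, any $z\in V_k$ is a convex combination of points from cells $O_{i_0k},\dots,O_{i_dk}$. Hence $\ell_k(z)\ge\ell_l(z)$ for all $l\notin\{i_0,\dots,i_d\}$. At almost every $z$, the values $\ell_l(z)$ are distinct, so at most $d+2$ indices $k$ have this property. Therefore $\sum_k\operatorname{vol}V_k\le d+2$.

**Each union is small relative to its hull:** Every $z\in W_k$ lies in a closed half-space $H$ with $\operatorname{vol}(H\cap W_k)\le\delta$. Indeed, if $z$ belongs to the cell $O_{ik}$ of this union, take $H=\{\ell_i\ge\ell_k\}$. All other cells $O_{jk}$ lie in the opposite half-space.

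We may assume $\operatorname{vol}V_k>0$. Enclose $V_k$ in a parallelepiped of volume $v\le C\operatorname{vol}V_k$ and divide it into $n^d$ congruent boxes. Use affine coordinates in which the boxes are unit cubes, while measuring volume as before. Call a box *heavy* if it meets $W_k$ in volume greater than $\delta$.

Given a heavy box $Q$, choose $z\in Q\cap W_k$ and its half-space $H$. Let $\eta\in\{\pm1\}^d$ agree in sign with the inward normal of $H$. All boxes $Q+j\eta$, $j\ge1$, lie in $H$, so none is heavy. Thus $Q$ is the last heavy box on one of the at most $2^ddn^{d-1}$ directed diagonals. It follows that
$$\operatorname{vol}W_k\le2^dd\,v/n+n^d\delta.$$
If $v\ge\delta$, choosing $n=\lceil(v/\delta)^{1/(d+1)}\rceil$ gives
$$\operatorname{vol}W_k\le C\delta^{1/(d+1)}(\operatorname{vol}V_k)^{d/(d+1)}.$$
If $v<\delta$, the same bound follows from $\operatorname{vol}W_k\le v$. Summing over $k\in S$ and applying Hölder's inequality proves the lemma. $\square$

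We now fix $0<\varepsilon_0\le1/(2D)$ and $\alpha>0$, depending only on $d$ and $b$, such that
$$bC_d(2D\varepsilon_0)^{1/(d+1)}\le\tfrac18,\qquad bC_d\,\alpha^{1/(d+1)}\le\tfrac18.\tag{5}$$
Set $\Gamma=5\cdot2^d/\varepsilon_0$. For $\mathbf y\in\Omega^N$ and an integer $t\ge0$, define
$$A_i^t(\mathbf y)=\{z\in\Omega:\langle x_i-x_l,z-y_l\rangle<0\text{ for at most }t\text{ indices }l\},$$
$$E_{ik}(\mathbf y)=\{z\in\Omega:\langle x_j-x_l,z-y_l\rangle\ge0\text{ for all }j\in\{i,k\},\ l\notin\{i,k\}\}.$$
The set $E_{ik}$ is convex, does not depend on $y_i$ or $y_k$, and lies in $A_i^1\cap A_k^1$. Call $\{i,k\}$ *linked* in $\mathbf y$ if
$$y_i,y_k\in E_{ik},\qquad\operatorname{vol}E_{ik}\ge\alpha/N,\qquad\operatorname{vol}A_i^1\le\Gamma/N,\qquad\operatorname{vol}A_k^1\le\Gamma/N.$$

**Lemma A.3.** *For every $\mathbf y\in\Omega^N$, we have $\sum_i\operatorname{vol}A_i^t\le2^d(2t+1)$. Moreover, each index belongs to at most $2^d\Gamma/\alpha$ linked pairs.*

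*Proof.* Put $g_{il}(p)=\langle x_i-x_l,2p-y_i-y_l\rangle$. Then $g_{il}=-g_{li}$, and for almost every $p$, all these values with $i\ne l$ are nonzero.

Suppose that such a $p$ lies in $n$ of the sets $\frac12(A_i^t+y_i)\subset\Omega$. Each pair of these $n$ indices contributes one negative value $g_{il}(p)$, and each $i$ accounts for at most $t$ negative values. Hence $\binom n2\le tn$, so $n\le2t+1$. Integration proves the first claim.

For the second, fix $i$. For every $k$ linked to $i$, convexity gives
$$\tfrac12(E_{ik}+y_k)\subset E_{ik}\subset A_i^1.$$
The set on the left has volume at least $2^{-d}\alpha/N$. For different $k$ and $k'$, these sets lie on opposite sides of the hyperplane $\{g_{kk'}=0\}$. The claim follows from $\operatorname{vol}A_i^1\le\Gamma/N$. $\square$

### A.2 Creating and Counting Fragile Pairs

For $i<k$, let $T_{ik}(\mathbf y)$ be the set of $(z,z')\in\Omega^2$ such that replacing $(y_i,y_k)$ by $(z,z')$ gives a cloud in $K$ in which $\{i,k\}$ is fragile and linked. This set does not depend on $y_i$ or $y_k$.

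**Lemma A.4.** *Every regular $\mathbf y\in K$ satisfies*
$$\sum_{i<k}\nu^{\otimes2}(T_{ik}(\mathbf y))\ge c\lambda/N^2.$$

*Proof.* The function $\psi=\max_{i\in I}\ell_i$ is convex and $1$-Lipschitz on $\mathbb R^d$. For $i\in I$, let
$$Q_i=\{z\in\Omega:\ell_i(z)=\psi(z)\}\supset P_i,$$
and let $w_i$ be the inradius of $Q_i$. Define $\rho$ by $\omega_d\rho^d=2D/N$, and put $h=2\sqrt d\,\rho$. With the standard basis $e_1,\dots,e_d$, set
$$\Delta(z)=\sum_{j=1}^d\big[\psi(z+he_j)+\psi(z-he_j)-2\psi(z)\big]\ge0.$$
For a convex $1$-Lipschitz function on $\mathbb R$, the second difference with step $h$ has integral at most $2h^2$. Hence $\int_\Omega\Delta\le8d^2\rho^2$.

**Selecting good cells:** Let $S$ consist of the indices outside $I$ and those with $\operatorname{vol}A_i^2(\mathbf y)>\Gamma/N$. Lemma A.3 gives $\#S\le2\varepsilon_0N\le N/D$.

Almost every $z\in\Omega$ lies in exactly one $O_{ik}$. We successively discard the points with the following properties. Each step removes $\nu$-mass at most $1/8$.

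1. $i\in S$. This uses regularity.
2. $\operatorname{vol}Q_i>D/N$. There are at most $N/D$ such indices, so regularity applies again.
3. $k\in S$. The remaining cells have volume at most $D/N$, so Lemma A.2 and (5) apply.
4. $\operatorname{vol}O_{ik}<\alpha/N$. Use Lemma A.2 with all indices, and (5).
5. $\operatorname{dist}(z,\partial\Omega)\le\rho$. The mass is at most $2db\rho\le1/8$ for $N\ge N_0$.
6. $\Delta(z)>64bd^2\rho^2$. Use Markov's inequality.

Let $G_{ik}$ be the remaining part of $O_{ik}$. These sets have total mass at least $1/4$, and at most $N/\alpha$ of them are nonempty. Call $(i,k)$ *good* if $\nu(G_{ik})\ge\alpha/(8N)$. Then
$$\sum_{(i,k)\text{ good}}\nu(G_{ik})\ge\tfrac18.\tag{6}$$

**The two largest values are close:** Fix a good pair and $z\in G_{ik}$. The ball $\mathbb B(z,\rho)$ lies in $\Omega$ and has larger volume than $Q_i$. Hence the nearest hyperplane $\{\ell_i=\ell_l\}$ with $l\in I\setminus\{i\}$ is at distance $\tau<\rho$ from $z$. Since $\mathbb B(z,\tau)\subset Q_i$, we also have $\tau\le w_i$.

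The function $u(v)=\psi(z+v)-\ell_i(z+v)$ is convex and nonnegative, and its values at the points $\pm he_j$ sum to $\Delta(z)$. The convex hull of these points contains $\mathbb B(0,2\rho)$, so $u\le\Delta(z)$ on this ball. At $v=2\rho(x_l-x_i)/|x_l-x_i|$, we obtain
$$\rho|x_i-x_l|\le(2\rho-\tau)|x_i-x_l|\le u(v)\le64bd^2\rho^2.$$
Since $k$ ranks second at $z$, it follows that
$$0\le\ell_i(z)-\ell_k(z)\le\ell_i(z)-\ell_l(z)=\tau|x_i-x_l|\le C\rho w_i.\tag{7}$$

**Many replacements are fragile:** Let $H$ be the width of $G_{ik}$ in the direction $x_i-x_k$. Then
$$H|x_i-x_k|\le C\rho w_i,\qquad Hw_i^{d-1}\le C/N.\tag{8}$$
The first bound follows from (7). For the second, take the central $(d-1)$-disc of an inball of $Q_i$ orthogonal to this direction. The convex set $Q_i$ contains a cone of height at least $H/2$ over this disc, and $\operatorname{vol}Q_i\le D/N$.

Cut $G_{ik}$ into $n$ slabs of thickness $H/n$ orthogonal to $x_i-x_k$, and write $g=\nu(G_{ik})$. By Cauchy–Schwarz, the pairs $(z,z')\in G_{ik}^2$ lying in a common slab have mass at least $g^2/n$. Among these, the pairs with $|z-z'|\le\theta w_i$ have mass at most
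$$g\,b\,(2\theta w_i)^{d-1}\frac Hn\le\frac{C\theta^{d-1}g}{Nn}\le\frac{g^2}{2n},$$
provided that $\theta=\theta(d,b)>0$ is small enough. Here we use $d\ge2$ and $g\ge\alpha/(8N)$.

By (8), every other pair in a common slab satisfies
$$|\langle x_i-x_k,z-z'\rangle|\le\frac{C\rho w_i}{n}\le\frac{C\rho}{\theta n}|z-z'|.$$
Choose $n=\lceil C\rho/(\theta s)\rceil$ with this constant $C$. Since $\lambda\le N$, we have $n\le C'N/\lambda$ for some $C'=C'(d,b)$. By symmetry in $z$ and $z'$, the pairs in $G_{ik}^2$ satisfying
$$0\le\langle x_i-x_k,z-z'\rangle\le s|z-z'|\tag{9}$$
have mass at least $g^2/(4n)\ge cg\lambda/N^2$.

**The replacements stay optimal and are linked:** Take such a pair, and obtain $\mathbf y'$ from $\mathbf y$ by setting $y_i'=z$ and $y_k'=z'$. Up to a constant, the objective of a matching is the sum over all target points of the assigned function $\ell_l$.

By (4), the identity gives every unchanged point its largest possible value. At most one of $z,z'\in O_{ik}$ can be assigned to $i$, so together they contribute at most
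$$\max\{\ell_i(z)+\ell_k(z'),\ \ell_k(z)+\ell_i(z')\}.$$
By (9), the first entry is the maximum, and the identity attains it. Thus $\mathbf y'\in K$. As $i,k\in I$, the pair is also fragile in $\mathbf y'$.

For $p\in O_{ik}$, $j\in\{i,k\}$ and $l\notin\{i,k\}$, add the inequalities $\ell_j(p)\ge\ell_l(p)$ and $\ell_l(y_l)\ge\ell_j(y_l)$. This gives $\langle x_j-x_l,p-y_l\rangle\ge0$, so $O_{ik}\subset E_{ik}(\mathbf y')$. Moreover, $A_j^1(\mathbf y')\subset A_j^2(\mathbf y)$ for $j\in\{i,k\}$. Since $i,k\notin S$ and $\operatorname{vol}O_{ik}\ge\alpha/N$, the pair is linked in $\mathbf y'$.

Each unordered pair arises from at most two good ordered pairs. Summing and using (6) proves the lemma. $\square$

*Proof of Proposition 4.1.* Write $p_m=\mathbb Q(M\le m)$.

**Counting moves in both directions:** Fix $i<k$ and all target points other than $y_i,y_k$. Let $F$ be the set of values of $(y_i,y_k)$ that give a cloud in $K$. If $T_{ik}$ is nonempty, let $\mathbf y'$ be the cloud given by one of its elements. By (1), $F\subset A_i^1(\mathbf y')\times A_k^1(\mathbf y')$. Since the pair is linked in $\mathbf y'$,
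$$\nu^{\otimes2}(F)\le(b\Gamma/N)^2.$$

Replacing two points increases $M$ by at most $2$. Integrating first over the old pair $(y_i,y_k)\in F$ therefore yields
$$\int\mathbf 1_{\{M\le m\}}\,\nu^{\otimes2}(T_{ik})\,d\mathbb Q\le\Big(\frac{b\Gamma}{N}\Big)^2\,\mathbb Q\big(M\le m+2,\ \{i,k\}\text{ is fragile and linked}\big).$$

Every fragile pair meets one of the $2M$ indices in a largest disjoint family. By Lemma A.3, at most $2M\cdot2^d\Gamma/\alpha$ pairs are both fragile and linked. Summing over $i<k$ and applying Lemma A.4 gives a constant $C_0=C_0(d,b)$ with
$$\lambda(p_m-q)\le C_0\,\mathbb E\big[M\,\mathbf 1_{\{M\le m+2\}}\big]\qquad\text{for all }m\ge0.\tag{10}$$

**Solving the recursion:** Let $n=\lfloor\lambda/(8C_0)\rfloor$. For $m+2\le4n$, inequality (10) implies $p_m\le q+\frac12p_{m+2}$. Iterating from $m=2n$ gives $p_{2n}\le2q+2^{-n}$. By Lemma A.1 and $\lambda\le N$,
$$\mathbb E\,2^{-M}\le2q+2^{1-n}\le Ce^{-c\lambda}.$$
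After decreasing $c$, this proves the claim for $\lambda$ above a constant.

For the remaining values, (10) with $m=0$ gives $\lambda(p_0-q)\le2C_0(1-p_0)$. Since $q\le1/2$,
$$\mathbb E\,2^{-M}\le1-\frac{1-p_0}{2}\le1-\frac{\lambda}{4(\lambda+2C_0)}.$$
For bounded $\lambda$, this is at most $e^{-c\lambda}$. $\square$

### A.3 Proofs of Theorems 3.1 and 3.4

We first record how (3) limits the radius. Suppose that it holds with $y_i\ne y_k$, and put $u=(y_i-y_k)/|y_i-y_k|$. The perturbation
$$h_i=-su/\sqrt2,\qquad h_k=su/\sqrt2,\qquad h_l=0\ \text{ for }l\ne i,k\tag{11}$$
has norm $s$ and makes (1) fail. In particular, $r(\mathbf x,\mathbf y)\le\min_{i\ne k}|x_i-x_k|$ whenever $\mathbf y$ has distinct points.

*Proof of Theorem 3.1.* If $\mathbf x$ has repeated points, its radius is almost surely zero. Otherwise, apply Proposition 4.1 to $\mathbf x/\sqrt d$, with $I=[N]$ and parameter $\lambda/\sqrt d$. A fragile pair then satisfies (3) for $\mathbf x$ with $s=\lambda\sigma_N$. By (11) and uniqueness of the optimal ordering,
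$$\mathbb P\big(r(\mathbf x,\mathbf Y)>\lambda\sigma_N\big)\le\mathbb P(M=0)\le\mathbb E\,2^{-M}\le e^{-c\lambda}.\qquad\square$$

*Proof of Theorem 3.4.* Here, constants may also depend on the law of $\xi_1$.

**Most particles can move in every direction:** For $0<\kappa\le1/2$, define the closed set
$$G_\kappa=\big\{a:\ |a|\le1/\kappa,\ \ \mathbb P(\langle\xi_1-a,u\rangle\ge\kappa)\ge\kappa\text{ for all unit vectors }u\big\}.$$
Let $a$ be an interior point of the convex hull of the support of $\xi_1$. Then $a$ is interior to the hull of finitely many support points. Small balls around those points have positive mass, so $a\in G_\kappa$ for small $\kappa$. The boundary of a convex set is null, and $\xi_1$ has a density. We can therefore fix $\kappa$ with $\mathbb P(\xi_1\in G_\kappa)\ge1-\varepsilon_0/2$.

Set $I=\{i:\xi_i\in G_\kappa\}$. By Hoeffding's inequality, $\#I\ge(1-\varepsilon_0)N$ outside an event of probability at most $e^{-\varepsilon_0^2N/2}$. For $i\in I$, we have $|X_i|\le R:=\sqrt d+\sigma/\kappa$.

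**Two sources rarely share an optimal ordering:** Condition on a value of $\boldsymbol\xi$ for which $I$ has this size and $\mathbf X$ has distinct points. Apply Proposition 4.1 to $\mathbf X/R$ with
$$s=\min\{\kappa\sigma/R,\ N^{-1/d}\}.$$
Since $\kappa\sigma/R\ge c\min\{\sigma,1\}$, we have $c\lambda\le s/\sigma_N\le N$. Each fragile pair of the optimally ordered target $\mathbf y$ satisfies $\langle X_i-X_k,u\rangle\le\kappa\sigma$, where $u=(y_i-y_k)/|y_i-y_k|$.

Let $\mathbf X'=\mathbf x+\sigma\boldsymbol\xi'$ be an independent copy of the source. Given $\boldsymbol\xi$ and $\mathbf Y$, the event
$$\langle\xi_i'-\xi_i,u\rangle\le-\kappa,\qquad\langle\xi_k'-\xi_k,u\rangle\ge\kappa$$
has probability at least $\kappa^2$. It implies $\langle X_i'-X_k',u\rangle<0$, which violates (1). These events are conditionally independent for disjoint pairs, so the ordering survives with conditional probability at most $(1-\kappa^2)^M$.

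Write $1-\kappa^2=2^{-t}$ with $0<t\le1$. Jensen's inequality gives $\mathbb E\,2^{-tM}\le(\mathbb E\,2^{-M})^t$. Hence
$$\mathbb P\big(\pi(\mathbf X,\mathbf Y)=\pi(\mathbf X',\mathbf Y)\big)\le e^{-\varepsilon_0^2N/2}+e^{-c\lambda}.$$

**Passing to arbitrary lists:** Let $p_\pi(\mathbf Y)=\mathbb P(\pi(\mathbf X,\mathbf Y)=\pi\mid\mathbf Y)$. The probability just bounded equals $\mathbb E\sum_\pi p_\pi(\mathbf Y)^2$. By independence and $\lambda\le N$,
$$\mathbb P\big(\pi(\mathbf X,\mathbf Y)\in\mathcal L\big)\le L\,\mathbb E\max_\pi p_\pi(\mathbf Y)\le L\Big(\mathbb E\sum_\pi p_\pi(\mathbf Y)^2\Big)^{1/2}\le2Le^{-c\lambda}.\qquad\square$$

### A.4 Proof of Theorem 3.2

We now use cells whose slopes are the target points. For $a\in\mathbb R^N$, let
$$\Lambda_l(a)=\{z\in\Omega:\langle z,Y_l\rangle-a_l\ge\langle z,Y_j\rangle-a_j\ \forall j\}.$$

**Lemma A.5.** *There is a measurable function $\mathcal S$ with $\mathbb E\,\mathcal S(\mathbf Y)\le CN^{1/d}$ such that, almost surely, $\sum_l\operatorname{Per}\Lambda_l(a)\le\mathcal S(\mathbf Y)$ for all $a$.*

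*Proof.* **Separated slopes:** Consider a subfamily of target points with mutual distances at least $\delta\in(0,1]$. Deleting all other points enlarges its cells and, by (F1), does not decrease their perimeters.

Apply the divergence theorem to the constant field $Y_l$ on each enlarged cell of positive volume, and sum. The common facet $F_{jl}$ of two such cells is orthogonal to $Y_j-Y_l$, so
$$\sum_{j<l}|Y_j-Y_l|\operatorname{area}(F_{jl})\le\sqrt d\,\operatorname{Per}\Omega.$$
The cells of this subfamily therefore have total perimeter at most $C/\delta$, for every $a$.

**Splitting the sample into separated families:** Let $m$ be minimal with $2^{dm}\ge N$, and put $J=\lceil\max\{2b,2^d\}\rceil$. Give each point to its dyadic cube of side $2^{-m}$. Proceeding upwards, each dyadic cube $Q$ keeps up to $J$ of the points it receives and passes the remaining $Z_Q$ points to its parent. At the root, $Z_\Omega$ points are left over.

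We claim that $\mathbb Ee^{Z_Q}\le2$ for all $Q$. A smallest cube receives a binomial number of points with mean at most $b$. Since $e^{(u-J)_+}\le1+e^{u-J}$, it satisfies $\mathbb Ee^{Z_Q}\le1+e^{2b-J}\le2$. For a larger cube, the children's overflows are nondecreasing functions of disjoint groups of multinomial counts. Induction and (F2) give $\mathbb Ee^{Z_Q}\le1+e^{-J}2^{2^d}\le2$.

Split the points kept by cubes of side $2^{-t}$ according to their rank within the cube and the parities of the cube's coordinates. This gives at most $2^dJ$ families, each separated by $2^{-t}$. Each leftover point contributes perimeter at most $2d$. We may thus take
$$\mathcal S(\mathbf Y)=C\sum_{t=0}^m2^t+2d\,Z_\Omega.\qquad\square$$

*Proof of Theorem 3.2.* Condition on $\mathbf Y$. For $0\le j\le N$, let $\mathcal C_\pi^j$ be the set of $\mathbf x$ such that $\pi$ is optimal for $(\mathbf x+\mathbf h,\mathbf Y)$ whenever $|h_i|\le s_i$ for $i\le j$ and $h_i=0$ for $i>j$. These sets are closed, convex and decreasing in $j$. If the conclusion fails, then $\mathbf U\in\mathcal C_\pi^{j-1}\setminus\mathcal C_\pi^j$ for some $j$ and $\pi$.

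Fix $j$ and condition also on $(U_i)_{i\ne j}$. Almost surely, for every $l$, these points have a unique optimal matching to $(Y_k)_{k\ne l}$. Denote its total inner product by $-a_l$, and its extension by $j\mapsto l$ by $\pi_l$. Whatever the position $z\in\Omega$ of particle $j$, only $\pi_1,\dots,\pi_N$ can be optimal, and $\pi_l$ is optimal exactly on $\Lambda_l(a)$.

Let $\Sigma_l\subset\Lambda_l(a)$ be the convex set of positions $z\in\Omega$ for which the cloud lies in $\mathcal C_{\pi_l}^{j-1}$. Failure at step $j$ requires $U_j\in\Sigma_l$ and $\mathbb B(U_j,s_j)\not\subset\Sigma_l$ for some $l$. By (F1), its conditional probability is at most
$$b\,s_j\sum_l\operatorname{Per}\Sigma_l\le b\,s_j\,\mathcal S(\mathbf Y).$$
Summing over $j$ and applying Lemma A.5 finishes the proof. $\square$

### A.5 Proof of Theorem 3.6

**Upper bound:** Put $\lambda=C_1N\log(NB)/B$ and $s=\lambda\sigma_N$, where $C_1\ge1$ is chosen below. Every reference in $\Omega^N$ has two points within distance $CN^{-1/d}$. The observation after (11) therefore gives $r^*\le CN^{-1/d}$ almost surely. This proves the claim if $\lambda>N$.

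Suppose that $\lambda\le N$. Since $s\ge N^{-1/d}/B$, the set $\Omega^N$ has an $s$-net of size at most
$$(2+\sqrt{dN}/s)^{dN}\le(NB)^{C_2N},$$
where $C_2$ depends only on $d$. By Theorem 3.1 and independence, a given net point has radius greater than $s$ for all $B$ clouds with probability at most $e^{-cB\lambda}=(NB)^{-cC_1N}$. For large $C_1$, a union bound excludes this at all net points with probability at least $1-e^{-N}$. Since the radius is $1$-Lipschitz, we then have $r^*\le2s$.

**Clusters are small:** For the lower bound, put $\delta=N^{-1/d}(NB)^{-\varepsilon}$ and $J=\lceil1/\varepsilon\rceil$. Within each cloud, join points at distance less than $\delta$, and call the connected components *clusters*. A cluster with more than $J$ points contains a point with $J$ others within distance $J\delta$. The probability that this happens in some cloud is at most
$$BN^{J+1}\big(b\,\omega_d(J\delta)^d\big)^J\le C_\varepsilon(NB)^{1-dJ\varepsilon}\le C_\varepsilon/(NB).$$
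Assume from now on that all clusters have at most $J$ points and that each cloud has distinct points.

**The barycenter fixes the assignment to clusters:** Choose orderings $\mathbf y^1,\dots,\mathbf y^B$ of the clouds that maximize $|\sum_\beta\mathbf y^\beta|$, and let $\mathbf x=\frac1B\sum_\beta\mathbf y^\beta$. This is an $N$-point Wasserstein barycenter. For any $\beta$ and $\pi$, put $\mathbf v=\mathbf y^\beta-\mathbf y^\beta_\pi$. Maximality gives $|B\mathbf x-\mathbf v|^2\le|B\mathbf x|^2$, that is,
$$\langle\mathbf x,\mathbf v\rangle\ge\frac{|\mathbf v|^2}{2B}.\tag{12}$$

Suppose that $\pi$ is a cycle of length $n$ visiting more than one cluster. At least $n/J$ of its steps pass between clusters, so $|\mathbf v|^2\ge n\delta^2/J$. If $|h_i|\le s_0:=\delta/(4B\sqrt J)$ for all $i$, then
$$|\langle\mathbf h,\mathbf v\rangle|\le s_0\sqrt n\,|\mathbf v|\le\frac{|\mathbf v|^2}{4B}.$$
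By (12), this cycle strictly decreases the objective at $\mathbf x+\mathbf h$. Changes in the objective add over disjoint cycles. Hence, for all such $\mathbf h$, a permutation of $\mathbf y^\beta$ is optimal exactly when it preserves the clusters and is optimal within each of them.

**Avoiding ties within clusters:** Put $t=s_0/(2\sqrt d)\le1/2$. Choose the $dN$ coordinates of $\mathbf h$ independently, each uniform on $[0,t]$ or $[-t,0]$, with the interval selected so that $\mathbf x+\mathbf h\in\Omega^N$. Then $|h_i|\le s_0/2$.

Two distinct orderings of a cluster tie on a hyperplane of references. Its unit normal involves at most $J$ particles, so it has a coordinate of modulus at least $(dJ)^{-1/2}$. The probability that $\mathbf x+\mathbf h$ lies within distance $\tau$ of this hyperplane is therefore at most $2\tau\sqrt{dJ}/t$.

Each such event shares variables with at most $JB(J!)^2$ of these events. By (F3), we can avoid them all with $\tau=c_\varepsilon t/B\le s_0/2$. For such a choice of $\mathbf h$, no comparison within a cluster changes sign on the ball of radius $\tau$ around $\mathbf x+\mathbf h$. Throughout this ball, every particle stays within $s_0$ of its position in $\mathbf x$. Each cloud therefore has one ordering that is optimal on the whole ball, and
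$$r^*\ge\tau\ge c_\varepsilon\delta/B^2=c_\varepsilon N^{-1/d-\varepsilon}B^{-2-\varepsilon}.\qquad\square$$

## B Related Work

**Offline couplings.** The lazy linear coupling and its positive exactness radius are due to Piening et al. (2026), building on linear optimal transport (W. Wang et al., 2013). Theorem 3.4 also covers other precomputed target orderings, such as the Hilbert curve ordering used by S. Wang et al. (2026). It does not cover the superset coupling of Hui et al. (2025), where source and target points are drawn jointly.

**Stability of assignments.** Isolation lemmas give lower bounds on optimality gaps for independent random costs (Mulmuley et al., 1987; Beier and Vöcking, 2006). Friedlander (2026) obtains the sharp radius scale $\sigma/(N\sqrt{\log N})$, in the entrywise maximum norm, for cost matrices smoothed by Gaussian noise of size $\sigma$. Our proof of Theorem 3.2 follows the isolation strategy of exposing one variable at a time, with a perimeter estimate supplying the geometric input. Kunisky and Niles-Weed (2022) count improving transpositions around a planted matching. Proposition 4.1 finds nearly improving transpositions around an unknown optimum, uniformly over references. Ford (2025) studies deterministic perturbations of discrete transport problems, and Chatterjee and Ray (2024) study approximate stability of random optimizers when a small part of the input is resampled.

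**Proof techniques.** The count leading to (10) is a continuous version of the switching method (McKay and Wormald, 1991). The halving argument in Lemma A.3 follows an idea of Danzer and Grünbaum (1962), and Lemma A.2 is related to estimates for regions covered by small caps (Bárány and Larman, 1988). The overflow recursion in Lemma A.5 is of the type studied by Derrida and Retaux (2014). Inequality (12) is the maximization argument of Bang (1951), applied to permutations.
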